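\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{A Sharp Threshold Between Consensus and Universal Computation in Quantized ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantized consensus alternating direction method of multipliers (QC-ADMM) lets networked agents minimize a sum of convex functions while exchanging only rounded iterates. It can cycle, and neither a sharp convergence criterion nor its worst-case convergence time has been known. We determine both. For scalar objectives, under a local bound on the penalty parameter, the algorithm reaches the lattice point nearest to the optimum in polynomially many iterations whenever it has only one equilibrium value. Arbitrarily close to this uniqueness threshold, on the other side, it simulates Turing machines. Deciding whether it converges is then PSPACE-complete, and the worst-case convergence time and period on $N$ agents are $2^{\Theta(N)}$. This holds for plain averaging from the zero initialization on bounded-degree expanders. Finally, we give a modification that sends no additional messages and needs no knowledge of the network. For box-constrained vector problems, including the strongly convex LASSO, it reaches an exact consensus on every connected network, with an error bound independent of the network size.
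\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} estimation and learning tasks over a network of $N$ agents take the form
\begin{equation}\label{eq:prob}
\min_{\tilde x\in\mathbb R^M}\ F(\tilde x)=\sum_{i=1}^N f_i(\tilde x),
\end{equation}
where the convex function $f_i$ is known only to agent $i$. On digital links, the simplest message an agent can send is its current estimate, rounded to a fixed lattice. One would like these messages to settle, after finitely many iterations, on a common point whose distance from the optimum does not grow with the network.

Existing deterministic methods meet part of this goal. Rounding down in linear averaging gives a consensus, but its error bound grows with the network \cite{NOOT}. Average-preserving schemes can cycle \cite{Frasca,ElChamie}. Stronger guarantees have been obtained by shrinking the lattice over time \cite{Li}, by sending addressed control messages \cite{HOT}, or by calling a separate averaging protocol at each step \cite{Bastianello,Wu}.

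Zhu, Hong and Chen \cite{ZHC} proposed the QC-ADMM to meet the whole goal. They stated that it always reaches a consensus in logarithmically many iterations, with error at most
\begin{equation}\label{eq:claimed}
\Big(\frac12+\frac{2\rho E}{\sum_i m_i}\Big)\sqrt M\,\Delta .
\end{equation}
Here $\Delta$ is the resolution, $\rho$ the penalty parameter, $E$ the number of edges, and $m_i$ the modulus of strong convexity of $f_i$. For averaging, Zhu and Chen later corrected the convergence claim: the iterates either converge or cycle \cite{ZC1}. They reported simulated periods between $2$ and $15$ and a rough estimate of the convergence time \cite{ZC2}. For a one-bit quantizer, they proved that cycling requires the average to lie within $6\rho N\Delta$ of the quantizer threshold \cite{ZC3}. For fixed $\rho$, this window widens with $N$. It has remained open when the algorithm must converge, how long it can take, and whether it can be repaired.

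Our main result is that the constant in (\ref{eq:claimed}) marks a computational phase transition. Consider a scalar problem in which $\rho$ is small compared with each agent's curvature divided by its degree. If only one lattice point satisfies the bound (\ref{eq:claimed}), then the QC-ADMM converges to that point from every valid initialization (Theorem~\ref{thm:one}). If a second lattice point satisfies the bound, by however small a fixed relative margin, then deciding convergence is PSPACE-complete, and transients and periods can be exponentially long (Theorem~\ref{thm:two}). Unless $\mathrm P=\mathrm{PSPACE}$, therefore, no efficiently checkable condition characterizes convergence. We then use the mechanism behind Theorem~\ref{thm:one} to design a variant that always reaches a consensus, also for vector and non-smooth objectives (Theorem~\ref{thm:three}). Its time bound is polynomial, not logarithmic.

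Several ingredients come from earlier work. The energy function is the usual one for the ADMM \cite{Boyd,Shi}. Reachability is PSPACE-complete for rounded hyperbolic linear maps whose matrix can be chosen freely \cite{Baier}, and chip-firing is computationally universal \cite{Goles}. In our setting the recursion is fixed, every link is symmetric, and the construction must work up to the threshold. We encode bits by arrival times, as in race logic \cite{Race}. One step in Theorem~\ref{thm:three} parallels the fact that a chip-firing game ends if some vertex never fires \cite{Tardos}.

Section~\ref{sec:pre} describes the algorithm and derives an energy identity. Section~\ref{sec:thr} proves the two sides of the threshold, and Section~\ref{sec:fix} treats the modified algorithm. Section~\ref{sec:ex} gives two small examples, and Section~\ref{sec:con} lists open questions.

{\it Notations:} $\mathbf 1$ is the all-one vector and $\|x\|_G^2=x^TGx$. Agent $i$ has degree $d_i$. The signed and signless Laplacians are $L_-$ and $L_+$, so $L_-+L_+=2\,\mathrm{diag}(d_i)$. We write $\lambda_2$ for the smallest positive eigenvalue of $L_-$ and $L_-^\dagger$ for its pseudoinverse. The symbol $[\,\cdot\,]$ around a statement equals $1$ if the statement is true and $0$ otherwise.

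\section{Distributed Optimization via the QC-ADMM}\label{sec:pre}
\subsection{Problem Setting and Assumptions}
The network is a fixed, connected, simple, undirected graph with $N\ge2$. Replacing $f_i(x)$ by $f_i(\Delta x)/\Delta^2$, we take $\Delta=1$ throughout. The quantizer is $Q(x)=\lfloor x+\frac12\rfloor$, applied entrywise. The QC-ADMM of \cite{ZHC} is
\begin{align}
v^{k+1}&=\rho L_+q^k-\alpha^k,\label{eq:v}\\
q_i^{k+1}&=Q(x_i^{k+1}),\qquad x_i^{k+1}=\argmin_x\ f_i(x)+\rho d_i\|x\|_2^2-(v_i^{k+1})^Tx,\label{eq:q}\\
\alpha^{k+1}&=\alpha^k+\rho L_-q^{k+1},\label{eq:a}
\end{align}
where the Laplacians act on each of the $M$ coordinates separately. An initialization is valid if $q^0$ is integral and $\sum_i\alpha_i^0=0$. Then $\sum_i\alpha^k_i=0$ for all $k$.

The network is \emph{at rest} at iteration $k$ if $q^{k}=q^{k-1}$ and all agents hold the same value. In that case $\alpha^k=\alpha^{k-1}$ and $v^{k+1}=v^k$, so nothing changes afterwards. Convergence is equivalent to coming to rest.

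Until Section~\ref{sec:fix} we take $M=1$ and assume the following.
\begin{assumption}\label{as:one}
Each $f_i:\mathbb R\to\mathbb R$ is $m_i$-strongly convex, possibly non-smooth, and $2\rho d_i\le m_i$.
\end{assumption}
Each agent can check its own inequality. \emph{Averaging} is the case $f_i(x)=\frac12(x-r_i)^2$, where $m_i=1$ and the optimum $\tilde x^*$ is the mean $\bar r$.

\subsection{Slopes and Equilibrium Values}
Put $u_i^k=v_i^k-2\rho d_iq_i^k$. Given a nondecreasing $\sigma_i:\mathbb Z\to[-\infty,\infty]$, we say that agent $i$ \emph{follows the slopes} $\sigma_i$ if
\begin{equation}\label{eq:slope}
\sigma_i(q_i^k-1)-\rho d_i\ \le\ u_i^k\ <\ \sigma_i(q_i^k)+\rho d_i .
\end{equation}
This condition determines $q_i^k$ from $v_i^k$. Let $S(t)=\sum_i\sigma_i(t)$. An integer $t$ is an \emph{equilibrium value} if $(t\mathbf 1,\alpha)$ is a fixed point for some $\alpha$ with zero sum.

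\begin{lemma}\label{lem:slope}
In the QC-ADMM, agent $i$ follows the slopes $\sigma_i(t)=f_i'(t+\frac12)$, where the prime denotes the left derivative. The equilibrium values are the integers $t$ with
\begin{equation}\label{eq:equil}
S(t-1)\le 2\rho E\quad\text{and}\quad S(t)>-2\rho E .
\end{equation}
One of them is $Q(\tilde x^*)$.
\end{lemma}
\begin{IEEEproof}
The minimizer of a strongly convex function is at least $t+\frac12$ exactly when its left derivative there is nonpositive. Thus $q_i^k\ge t+1$ exactly when $\sigma_i(t)+\rho d_i(2t+1)\le v_i^k$, which gives (\ref{eq:slope}). At a fixed point, $u=-\alpha$. The intervals in (\ref{eq:slope}) contain numbers with zero sum exactly when (\ref{eq:equil}) holds. Finally, $t=Q(\tilde x^*)$ satisfies $S(t-1)\le0<S(t)$.
\end{IEEEproof}

Define the \emph{margin}
$$\mu=\frac{\sum_im_i}{2\rho E}\ \mathrm{dist}\big(\tilde x^*,\mathbb Z+\tfrac12\big).$$
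Then $\mu>1$ says that only one integer satisfies the bound (\ref{eq:claimed}). By strong convexity and (\ref{eq:equil}), it implies that the equilibrium value is unique. For averaging, $S(t)=N(t+\frac12-\bar r)$, so $\mu<1$ implies that there are at least two equilibrium values.

\subsection{An Energy Identity}
Fix $t\in\mathbb R$ and $u^*\in\mathbb R^N$ with $\sum_iu_i^*=0$, and let
$$V^k=\|q^k-t\mathbf 1\|_{L_+}^2+\rho^{-2}\|\alpha^k+u^*\|^2_{L_-^\dagger}.$$
The next lemma uses only (\ref{eq:v}), (\ref{eq:a}) and the integrality of $q^k$.

\begin{lemma}\label{lem:energy}
For $k\ge1$,
\begin{equation}\label{eq:energy}
V^k=V^{k-1}-\|q^k-q^{k-1}\|_{L_+}^2-\|q^k\|_{L_-}^2-\frac2\rho(u^k-u^*)^T(q^k-t\mathbf 1).
\end{equation}
Suppose that $K\ge2\lfloor V^{k_0}\rfloor+2$ and
\begin{equation}\label{eq:sign}
(u_i^k-u_i^*)(q_i^k-t)\ge0
\end{equation}
for all $i$ and all $k_0<k\le k_0+K$. Then the network is at rest at one of these iterations.
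\end{lemma}
\begin{IEEEproof}
Let $y^k=q^k-t\mathbf 1$ and $b^k=(\alpha^k+u^*)/\rho$. From (\ref{eq:v}) and (\ref{eq:a}),
\begin{equation}\label{eq:u}
u^k=\rho L_+(q^{k-1}-q^k)-\alpha^k,\qquad b^k-b^{k-1}=L_-y^k .
\end{equation}
Since $b^k$ is in the range of $L_-$,
$$\tfrac1\rho(u^k-u^*)^Ty^k=(y^{k-1}-y^k)^TL_+y^k+(b^{k-1}-b^k)^TL_-^\dagger b^k .$$
Applying $2\langle a'-a,a\rangle=\|a'\|^2-\|a\|^2-\|a'-a\|^2$ to both terms gives (\ref{eq:energy}).

The quantity $\|q^k-q^{k-1}\|_{L_+}^2+\|q^k\|_{L_-}^2$ is a nonnegative integer. Under (\ref{eq:sign}), its sum over the $K$ iterations is at most $V^{k_0}$. Hence it vanishes at two consecutive iterations $k-1$ and $k$. Then $q^{k-1}$ and $q^k$ are constant vectors with $L_+(q^k-q^{k-1})=0$, so they are equal.
\end{IEEEproof}

\begin{lemma}\label{lem:sign}
If agent $i$ follows the slopes $\sigma_i$, $t$ is an integer, and
\begin{equation}\label{eq:inner}
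\sigma_i(t-1)+\rho d_i\le u_i^*\le\sigma_i(t)-\rho d_i,
\end{equation}
then (\ref{eq:sign}) holds for this agent.
\end{lemma}
\begin{IEEEproof}
If $q_i^k>t$, then (\ref{eq:slope}) gives $u_i^k\ge\sigma_i(t)-\rho d_i\ge u_i^*$. If $q_i^k<t$, it gives $u_i^k\le\sigma_i(t-1)+\rho d_i\le u_i^*$.
\end{IEEEproof}

\section{The Uniqueness Threshold}\label{sec:thr}
\subsection{Convergence Results: One Equilibrium Value}
\begin{theorem}\label{thm:one}
Let Assumption~\ref{as:one} hold, and suppose that the equilibrium value is unique, as it is when $\mu>1$. For every valid initialization:
\begin{enumerate}
\item {\it Convergence:} the QC-ADMM comes to rest.
\item {\it Consensus error:} the common value is $t^*=Q(\tilde x^*)$, so the error is at most $\frac12$.
\item {\it Number of iterations:} with $\Gamma=\max_i\max\{|\sigma_i(t^*-1)|,|\sigma_i(t^*)|\}$, the number of iterations is at most
$$2+2\|q^0-t^*\mathbf 1\|_{L_+}^2+\frac{2(\|\alpha^0\|_2+\sqrt N\,\Gamma)^2}{\rho^2\lambda_2}.$$
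\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:slope}, the equilibrium value is $t^*$. Since $t^*\pm1$ violate (\ref{eq:equil}), we have $S(t^*-1)\le-2\rho E$ and $S(t^*)>2\rho E$.

The intervals (\ref{eq:inner}) for $t=t^*$ are nonempty, because $\sigma_i(t^*)-\sigma_i(t^*-1)\ge m_i\ge2\rho d_i$. Their left endpoints sum to $S(t^*-1)+2\rho E\le0$, and their right endpoints sum to $S(t^*)-2\rho E>0$. They therefore contain numbers $u_i^*$ with zero sum, and $|u_i^*|\le\Gamma$. Lemmas~\ref{lem:energy} and~\ref{lem:sign} give rest within $2V^0+2$ iterations. The value at rest is an equilibrium value, so it is $t^*$.
\end{IEEEproof}

\begin{remark}
If the lattice is shifted by a common uniform random offset, then $\mu>1$ with probability at least $1-4\rho E/\sum_im_i$. The proof also covers one-bit averaging with levels $0,1$ and threshold $\frac12$, for every $\rho$: take $\sigma_i(t)=-\infty$ for $t<0$ and $\sigma_i(t)=\infty$ for $t>0$. For this quantizer it narrows the cycling window of \cite{ZC3} from $6\rho N$ to $2\rho E/N$.
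\end{remark}

\subsection{Connection with Pulse Networks}
To study $\mu<1$ we use a binary system. A \emph{pulse network} has symmetric rational weights $a_{ij}\ge0$, with loops allowed, degrees $d_i=\sum_ja_{ij}$, and rational offsets $\theta_i$. It starts from $q^0=0$ and, with $s^k=q^1+\dots+q^k$, evolves by
\begin{equation}\label{eq:pulse}
w_i^{k+1}=\theta_i+\sum_ja_{ij}\big(s_j^k-s_i^k+q_j^k+q_i^k\big),\qquad q_i^{k+1}=[w_i^{k+1}\ge0].
\end{equation}
Node $i$ \emph{fires} at time $k$ if $q_i^k=1$. Multiplying all weights and offsets by a positive constant does not change the firings. To verify a proposed firing schedule, it suffices, by induction on $k$, to substitute it into (\ref{eq:pulse}) and check the signs.

\begin{lemma}\label{lem:real}
Consider a connected pulse network with even integer weights and $|w_i^k|\le2d_i$ for all $i,k$. Let $\kappa$ be an integer larger than every weight. There is a connected simple graph with $\kappa$ copies of each node such that, for every $\rho>0$, QC-ADMM averaging from the zero initialization with data $r_i=\frac12+\rho(d_i+\theta_i)$ reproduces $q_i^k$ at every copy of $i$. Moreover,
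\begin{equation}\label{eq:mean}
\bar r-\frac12=\frac{2\rho E}{N}\Big(1+\frac{\sum_i\theta_i}{\sum_id_i}\Big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Index the copies modulo $\kappa$. For $i<j$, join copy $p$ of $i$ to copies $p,\dots,p+a_{ij}-1$ of $j$. Also join copy $p$ of $i$ to its copies $p\pm1,\dots,p\pm a_{ii}/2$. Each copy of $i$ then has $a_{ij}$ neighbors among the copies of $j$. Consecutive copies have a common neighbor, so the graph is connected.

Assume the claim up to time $k$. Since $\alpha^k=\rho L_-s^k$, update (\ref{eq:q}) gives
$$x_i^{k+1}=\frac{r_i+v_i^{k+1}}{1+2\rho d_i}=\frac12+\frac{w_i^{k+1}}{2d_i+1/\rho}.$$
The last fraction has absolute value less than $1$, so $Q(x_i^{k+1})=[w_i^{k+1}\ge0]$. Averaging the $r_i$ gives (\ref{eq:mean}).
\end{IEEEproof}

We first make a pulse network compute. If there are no loops and each node $j$ fires at most once, at time $\tau_j\le\infty$, then
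\begin{equation}\label{eq:single}
w_i^k=\theta_i+\sum_ja_{ij}\varphi(k-\tau_j)-d_i[k\ge\tau_i+2],
\end{equation}
where $\varphi(k)=0$ for $k\le0$, $\varphi(1)=2$, and $\varphi(k)=1$ for $k\ge2$. The overshoot at $k=1$ lets a node detect coincidences.

\begin{lemma}\label{lem:node}
Let $a\ge1$ and $b\ge0$ be integers and $\theta_i=\frac12-2a$. Suppose that neighbors of total weight $a$ fire at time $\tau_i-1$, neighbors of total weight $b$ fire at time $\tau_i+1$, and one of the following holds:
\begin{enumerate}
\item $b<2a$, and there is no other neighbor;
\item $a=2$, $b\le2$, and there is one other neighbor, of weight $1$, which does not fire at time $\tau_i$.
\end{enumerate}
Then (\ref{eq:single}) is positive exactly for $k=\tau_i$, and $\frac12\le|w_i^k|\le2d_i-\frac12$ for all $k$.
\end{lemma}
\begin{IEEEproof}
The table gives $w_i^k$ in the first case, and the range of the additional term in the second case.
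$$\begin{array}{c|ccccc}
k-\tau_i&<0&0&1&2&>2\\\hline
w_i^k&\theta_i&\frac12&\frac12-a&\theta_i+b&\theta_i\\
\text{additional term}&[0,2]&[0,2]&[0,1]&[-1,1]&[-1,1]
\end{array}$$
In the second case $\theta_i=-\frac72$ and $d_i\ge3$. All claims can now be read off.
\end{IEEEproof}

\begin{lemma}\label{lem:comp}
Fix a deterministic Turing machine that stays within its $n$ tape cells, where $n$ is a power of $4$, and accepts only at the first cell. From any input one can construct, in polynomial time, a pulse network with $n$ connected blocks and the following properties. All constants depend only on the machine.
\begin{enumerate}
\item Block sizes, degrees and offsets are bounded. Weights are integers. The adjacency graph of the blocks has a spectral gap bounded away from zero.
\item $\frac12\le|w_i^k|\le2d_i-\frac12$ for all $i,k$, and $\sum_i\theta_i<0$.
\item The firings encode successive configurations of the machine, one every $P$ iterations, where $P\ge16$ is an even constant. Each block has a \emph{clock} node whose firing times are $4,4+P,4+2P,\dots$.
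\item If the machine accepts, all firing, including that of the clocks, eventually stops. Otherwise the clocks fire forever.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
{\it Gates:} Arrange the nodes in layers indexed modulo $P$, with edges only between consecutive layers. In \emph{lap} $\nu$, a node of layer $p$ fires either at time $\nu P+p$, meaning the bit $1$, or at time $\nu P+p+2$, meaning the bit $0$. By parity, neighbors never fire together. Edges to the previous layer are called inputs, and edges to the next layer outputs. We use four kinds of node.
\begin{itemize}
\item A \emph{wire} has one input of weight $a\in\{2,3\}$ and offset $\frac12-2a$. Its outputs have total weight less than $2a$ and lead to wires or diodes.
\item A \emph{diode} has one input of weight $2$ and one output of weight $1$, leading to a gate.
\item A \emph{majority gate} has three inputs of weight $1$, from diodes, and one output of weight $2$, leading to a wire.
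\item A \emph{check gate} is the same, except that it has two inputs.
\end{itemize}
The last three kinds have offset $-\frac72$.

By the first case of Lemma~\ref{lem:node}, a wire fires one step after its input. So does a check gate whose inputs coincide. By the second case, a diode fires one step after its input whatever its gate does, and a majority gate fires one step after the median of its input times. If the inputs of a check gate carry different bits, then $-\frac72\le w_i^k\le-\frac12$ and the gate does not fire.

After a completed lap, $w_i^k$ is back at $\theta_i$ by time $\nu P+p+5$. The next lap does not affect it before time $(\nu+1)P+p$. Thus (\ref{eq:single}) applies to each lap separately.

Wires with weights $2\to3\to2+2$ duplicate a bit. Majority gates with one constant input compute AND and OR. Given the constants and the complements of its arguments, we can therefore compute any Boolean function, using wires to equalize depths.

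{\it The program:} Give each tape cell a bounded number of bits. They store its symbol, the state of the head if present, the constant $1$, and one leaf and at most one inner vertex of a complete binary tree. The root is in the first cell and becomes $1$ upon acceptance. Every other tree bit starts at $0$ and copies its parent at each step. Hence all leaves become $1$ at the same step if the machine accepts, and never otherwise.

Each bit and its complement are carried by two \emph{lines}. A line is a path of five wires in layers $0,\dots,4$, fed by a check gate in layer $P-1$. Let $\Phi$ be the next value of the line, and let $\Psi$ be the exclusive-or of $\Phi$ with the leaf bit of its cell. Compute both in the intervening layers and feed them to the check gate. Each of these functions has boundedly many arguments, and each bit is used boundedly often, so a constant $P$ suffices.

While the leaves are $0$, each lap performs one step of the machine. In the first lap in which they are $1$, every check gate receives different bits. No check gate fires, and nothing fires afterwards.

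{\it Starting the first lap:} On each line let $i$ be the wire in layer $3$ if the initial bit is $1$, and the wire in layer $1$ if it is $0$. In both cases $i$ must first fire at time $3$. Give the edge from its predecessor $i'$ weight $3$, and all other edges of the line, including its output, weight $2$. Attach a new leaf $i''$ to $i$ by an edge of weight $3$. Change the three offsets to the values in the column $k=1$ below. Direct substitution in (\ref{eq:pulse}), with the successor of $i$ firing at time $4$, gives
$$\begin{array}{c|cccccc}
k&1&2&3&4&5&6\\\hline
w_{i''}^k&1/2&1/2&-5/2&1/2&-5/2&-11/2\\
w_{i}^k&-17/2&-5/2&1/2&-5/2&-1/2&-11/2\\
w_{i'}^k&-13/2&-13/2&-13/2&-1/2&-7/2&-7/2
\end{array}$$
Thus $i$ fires at time $3$, and the wires before it sit out lap $0$. The last column shows the standard offsets. In later laps, $i''$, $i$ and $i'$ therefore act as wires with $(a,b)=(3,0)$, $(3,5)$ and $(2,3)$. Their degrees are $3$, $8$ and $5$, so the table also satisfies the bounds in claim 2. The only positive offsets are the $\theta_{i''}$, and $\theta_{i''}+\theta_i<0$.

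{\it Blocks:} A block consists of the lines and circuits of one cell. Its clock is the layer-$4$ wire on the line of the constant $1$. Add boundedly many gates per block, with unused outputs, to make each block connected and to join the blocks along an explicit bounded-degree expander on $n$ vertices. Such expanders exist whenever $n$ is a square \cite[Sec.~8]{HLW}.
\end{IEEEproof}

By (\ref{eq:mean}), bringing $\mu$ close to $1$ requires adding a lot of degree but little offset. The added nodes cannot stay idle, since $s_i^k-s_j^k$ must remain bounded along edges. We use a path with heavy loops. A fast wave switches its nodes on, a slow wave traveling in the opposite direction switches them off, and the two directions alternate.

\begin{lemma}\label{lem:path}
Let $\delta\ge6$ and $P\ge16$ be even. Suppose that a clock node fires at the times $4,4+P,4+2P,\dots$, either forever or finitely often. One can attach to it a path of $\delta+1$ nodes such that:
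\begin{enumerate}
\item the path nodes satisfy $0<|w_i^k|\le2d_i$, and they stop firing if the clock does;
\item the new edges change $w^k$ at the clock by less than $9$;
\item the new offsets are negative with sum at least $-3\delta$, and the new degrees sum to at least $\delta^2/2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Put $\ell=\delta^2$, $\beta=4/\ell$ and $T=P\ell/2$. The nodes are $0,\dots,\delta$, joined consecutively by edges of weight $1$. Interior nodes have a loop of weight $(\delta-3)/2$ and offset $-\frac32$. Each end node has a loop of weight $(2\delta+5)/4$ and an edge of weight $\beta$ to the clock. The end offsets are
$$\theta_0=-\tfrac32\beta,\qquad\theta_\delta=-\tfrac32\beta-\delta-2 .$$
Claim 3 follows by summation.

We verify the following schedule. A \emph{sweep} starts at time $5+\nu T$, $\nu=0,1,\dots$, provided that the clock fired one step earlier. For even $\nu$, with time measured from the start of the sweep, node $i$ fires at the times
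$$i\le k<e_i,\qquad e_i=i+(\delta-i)\delta .$$
For odd $\nu$ the sweep is the mirror image. Note that $e_0=\ell<T$, that $e_i-e_{i+1}=\delta-1$, and that node $\delta$ does not fire in an even sweep.

{\it Interior nodes:} In an even sweep, (\ref{eq:pulse}) gives the following values, where $1\le j\le\delta-1$.
$$\begin{array}{l|l}
k&w_i^{k+1}\\\hline
k<i-1&-3/2\\
k=i-1&1/2\\
k=i&\delta-3/2\\
i<k<e_{i+1}&\delta-1/2\\
k=e_{i+1}-1+j&\delta-j-3/2\\
k=e_i-1+j&j-\delta+1/2\\
k\ge e_{i-1}&-3/2
\end{array}$$
These are positive exactly when $i\le k+1<e_i$, and their absolute values are below $2d_i=\delta+1$. The value returns to $-\frac32$, so the same calculation covers all later sweeps in either direction.

{\it End nodes:} Consider node $0$ over the period $-1\le k\le2T-1$, measured from the start of an even sweep. Let $\gamma^k$ be the number of clock firings in $[0,k]$, plus $1$ if the clock fires at time $k$. Whether or not the clock has stopped, $0\le\gamma^k\le(k+1)/P+1$. Let $\pi^k=s_1^k-s_0^k+q_1^k+q_0^k$, with firings counted from the start of the period. Then $w_0^0=\beta/2$, and
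\begin{equation}\label{eq:end}
w_0^{k+1}=-\frac\beta2+\pi^k+\begin{cases}\beta(\gamma^k-k)+\delta+\frac52,&0\le k<\ell,\\ \beta(\gamma^k-\ell),&k\ge\ell .\end{cases}
\end{equation}
Here $\pi^0=0$, $\pi^k=1$ for $1\le k\le\ell-\delta$, and $\pi^{\ell-\delta+j}=-j$ for $1\le j<\delta$. For $0\le k\le\ell-2$ we get $w_0^{k+1}\ge\frac12+\frac32\beta>0$. For $k=\ell-1$ we get
$$w_0^\ell=-\tfrac12+\beta(\gamma^{\ell-1}+\tfrac12)\le-\tfrac12+\tfrac4P+\tfrac6\ell<0 .$$

For $k\ge\ell$ we have $-\delta\le\pi^k\le0$, with one exception. If the mirrored sweep takes place, then $\pi^k=1$ at $k=T+2\delta-2$, and $\pi^k=0$ after that. At the exceptional time, $\gamma^k\le\ell/2+\delta/8+1\le3\ell/4$, so $w_0^{k+1}\le-\beta/2$. At all other times $\ell\le k\le2T-2$ we have $\gamma^k\le\ell$, and again $w_0^{k+1}\le-\beta/2$.

If the clock fires at time $2T-1$, then $\gamma^{2T-1}=\ell+1$ and $w_0^{2T}=\beta/2$. The clock and all path nodes have then fired $\ell$ times, and the period repeats. If the clock has stopped, then $\gamma^k\le\ell$ forever, and node $0$ never fires again. In all cases (\ref{eq:end}) lies between $-\delta-4-\beta/2$ and $\delta+\frac72$, whereas $2d_0=\delta+\frac92+2\beta$. Node $\delta$ is treated by symmetry.

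{\it Initial phases:} Return to absolute time, and write $s_{\rm c},q_{\rm c}$ for the clock variables. We have $w_0^k=-\frac32\beta$ for $k\le4$ and $w_0^5=\beta/2$. From then on (\ref{eq:end}) holds, with $\gamma=s_{\rm c}+q_{\rm c}-1$ in the first period. Node $\delta$ initially obeys the second line of (\ref{eq:end}) with
$$\gamma=\ell/2-1+s_{\rm c}+q_{\rm c},\qquad\pi=-\delta+s_{\delta-1}+q_{\delta-1},$$
exactly as if its own sweep had started at time $5-T$. This proves claim 1.

Within a period, an end node has fired between $0$ and $\ell$ more times than the clock. Including the initial phases, $s_{\rm c}-s_0\in[1-\ell,1]$ and $s_{\rm c}-s_\delta\in[1-\ell/2,1+\ell/2]$. The two new edges thus contribute at most $2\beta(\ell+2)<9$ in absolute value at the clock, which is claim 2.
\end{IEEEproof}

\subsection{Convergence Results: Two Equilibrium Values}
\begin{theorem}\label{thm:two}
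For every $\varepsilon\in(0,1)$ there are constants $D$ and $\lambda>0$ with the following property. Fix a rational $\rho\in(0,\frac1{6D}]$. Consider averaging from the zero initialization, with rational data in $[0,1]$, maximum degree at most $D$, $\lambda_2\ge\lambda$, and
$$1-\varepsilon<\mu<1 .$$
These instances satisfy Assumption~\ref{as:one}, and:
\begin{enumerate}
\item {\it Convergence:} deciding whether the QC-ADMM converges is PSPACE-complete.
\item {\it Number of iterations:} for arbitrarily large $N$, some instances converge only after $2^{\Omega(N)}$ iterations, and others cycle with least period $2^{\Omega(N)}$.
\item {\it Tightness:} on every instance, the transient and the period are at most $2^{O(N)}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
{\it Construction:} Take the network of Lemma~\ref{lem:comp} and multiply its weights and offsets by $20$, so that $10\le|w_i^k|\le2d_i-10$. Attach the path of Lemma~\ref{lem:path} to the clock of each block. The perturbation is less than $9$, so both schedules remain valid, and $0<|w_i^k|\le2d_i$ everywhere. Rescale to even integer weights and apply Lemma~\ref{lem:real}. The resulting graph has $N=\Theta(n)$ agents, and its degrees are bounded by a constant $D$ that depends only on $\delta$ and the machine.

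Since $|\theta_i|=|w_i^1|\le2d_i$ and $\rho\le\frac1{6D}$, the data lie in $[0,1]$. Before the last rescaling, the absolute offsets in a block, excluding its path, sum to at most a constant $C_0$ independent of $\delta$. Thus (\ref{eq:mean}) gives
$$1-\frac{2(3\delta+C_0)}{\delta^2}\le\mu<1 .$$
Choose $\delta$ so that the left side exceeds $1-\varepsilon$.

To bound $\lambda_2$, choose one representative agent per block. Every agent is within bounded distance of its representative, and representatives of adjacent blocks are within bounded distance of each other. Degrees are bounded, so each edge lies on boundedly many of these paths. For any $x\in\mathbb R^N$, the Cauchy--Schwarz inequality bounds the sum of squared differences between their endpoints by $O(x^TL_-x)$. The spectral gap of the block graph now gives $\min_t\|x-t\mathbf 1\|_2^2=O(x^TL_-x)$. Hence $\lambda_2\ge\lambda$ for a constant $\lambda>0$.

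{\it Lower bounds:} The constructed instance converges exactly when the machine accepts. There is a fixed deterministic machine that works within the space of its input and has a PSPACE-complete acceptance problem, for example one deciding padded quantified Boolean formulas \cite{GJ}. This proves hardness.

A binary counter that accepts upon overflow gives convergence after $2^{\Omega(n)}$ iterations. Now take a counter that wraps around. If $q^k$ has eventual period $T'$, then the configurations of the machine eventually repeat every $T'$ steps, so $T'=2^{\Omega(n)}$. We choose $D$ and $\lambda$ to suit all three machines.

{\it Upper bounds:} For averaging, $u_i^k=q_i^k-r_i+(1+2\rho d_i)(x_i^k-q_i^k)$, so $|u_i^k-q_i^k+r_i|\le1$. Apply (\ref{eq:energy}) with $t=\bar r$ and $u^*=\bar r\mathbf 1-r$. With $y^k=q^k-\bar r\mathbf 1$,
$$(u^k-u^*)^Ty^k\ge\|y^k\|_2^2-\|y^k\|_1\ge\tfrac12(\|y^k\|_2^2-N).$$
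Since $V^0=O(N)$, summing gives
\begin{equation}\label{eq:avg}
\sum_{k=1}^K\|y^k\|_2^2\le\rho V^0+KN=O(KN).
\end{equation}
Consequently $\|y^{k-1}\|_2^2+\|y^k\|_2^2=O(N)$ for at least half of the indices $2\le k\le K$.

A ball of radius $O(\sqrt N)$ in $\mathbb R^{2N}$ contains $2^{O(N)}$ integer points. Given $q^{k-1}$ and $q^k$, (\ref{eq:u}) confines each $\alpha_i^k\in\rho\mathbb Z$ to an interval of length $2$. Only $2^{O(N)}$ states $(q^k,\alpha^k)$ can therefore occur at these indices, so a state repeats within $2^{O(N)}$ iterations. By (\ref{eq:avg}), all entries up to that time have $O(N)$ bits. Direct simulation thus decides convergence in polynomial space.
\end{IEEEproof}

\begin{remark}
On these instances the unquantized ADMM reaches any fixed accuracy in $O(\log N)$ iterations \cite{Shi}. The restriction on $\rho$ serves to place Theorems~\ref{thm:one} and~\ref{thm:two} in the same regime. By Lemma~\ref{lem:real}, the same graphs give hardness and exponential times for every fixed rational $\rho>0$, including $\rho=1$. The constructed trajectories use only two levels and keep a uniform distance from rounding ties. They therefore survive small perturbations of the data, and they also occur with the bounded quantizer of \cite{ZC2}.
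\end{remark}

\section{Tilted QC-ADMM: General Objective Functions}\label{sec:fix}
We now allow any $M$ and minimize $F$ over $\mathcal X=[-R,R]^M$, where $R$ is a positive integer. Let $\tilde x^*$ be the minimizer over $\mathcal X$. The parameter $\rho>0$ is arbitrary, and Assumption~\ref{as:one} is replaced by the following.

\begin{assumption}\label{as:two}
We have $f_i=g_i+h_i$. The function $g_i$ is convex with an $M_{g_i}$-Lipschitz gradient, and $h_i(x)=\sum_lh_{il}(x_l)$ with each $h_{il}:\mathbb R\to\mathbb R$ convex. The sum $G=\sum_ig_i$ is $m_G$-strongly convex.
\end{assumption}

This covers $\ell_1$ penalties. Write $M_G=\sum_iM_{g_i}$. We decouple the coordinates by linearizing $g_i$, as in inexact ADMM \cite{Chang}. We then add a small linear tilt, one of whose two signs moves the problem to the convergent side of the threshold. An agent revises its sign only when its own message changes.

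\medskip
\noindent{\bf Tilted QC-ADMM.} Agent $i$ sets $c_i=M_{g_i}+5\rho d_i$, $q_i=\alpha_i=0$, and signs $\omega_{il}=1$. In stage $j=1,2,\dots$, it sets its \emph{anchor} $z_i$ to its current $q_i$ and performs $2j$ iterations. The \emph{target sign} is $+1$ in the first $j$ of them and $-1$ in the last $j$. An iteration consists of the following steps.
\begin{enumerate}
\item Compute $v_i$ by (\ref{eq:v}).
\item For each coordinate $l$, let $q_{il}$ be the largest minimizer over $t\in\{-R,\dots,R\}$ of
$$\partial_lg_i(z_i)\,t+\frac{c_i}2(t-z_{il})^2+h_{il}(t)+\rho d_it^2+(\omega_{il}\rho d_i-v_{il})\,t .$$
\item If $q_{il}$ has just changed, set $\omega_{il}$ to the target sign.
\item Broadcast $q_i$ and update $\alpha_i$ by (\ref{eq:a}).
\end{enumerate}
\medskip

As in the QC-ADMM, an agent uses only the sum of its neighbors' lattice estimates. Let $\Gamma$ be a common bound on $c_i$, on $|\partial_lg_i|$ over $\mathcal X$, and on $|h_{il}(t+1)-h_{il}(t)|$ for $-R\le t<R$. It appears only in the analysis.

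\begin{theorem}\label{thm:three}
Under Assumption~\ref{as:two}, on every connected network:
\begin{enumerate}
\item {\it Convergence:} after finitely many iterations, all agents hold the same point $\tilde x_Q\in\mathbb Z^M$ forever.
\item {\it Consensus error:}
$$\|\tilde x_Q-\tilde x^*\|_2\le\Big(1+\frac{3M_G+18\rho E}{2m_G}\Big)\sqrt M .$$
\item {\it Number of iterations:} $O\big((\bar V+MR\Gamma/\rho)^2\big)$ iterations suffice, where
$$\bar V=16ER^2+\frac{144N^3R^2\Gamma^2}{\rho^2\lambda_2}.$$
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Fix a stage and a coordinate $l$, and omit $l$ from the variables. Comparing consecutive values in step 2 shows that agent $i$ follows the slopes $\sigma_i+\omega_i\rho d_i$, where
$$\sigma_i(t)=\partial_lg_i(z_i)+c_i(t+\tfrac12-z_{il})+h_{il}(t+1)-h_{il}(t),\qquad-R\le t<R .$$
We set $\sigma_i(t)=-\infty$ for $t<-R$ and $\sigma_i(t)=\infty$ for $t\ge R$. The finite values satisfy $|\sigma_i(t)|\le4R\Gamma$, and $\sigma_i(t)-\sigma_i(t-1)\ge c_i\ge5\rho d_i$ for $|t|\le R$. Once the coordinate is at rest, no sign changes, so it stays at rest until the stage ends.

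{\it A uniform energy bound:} We bound the multipliers as in the box-constrained case of \cite{ZHC}. Recall that $\rho d_i\le\Gamma/5$. If $\alpha_i^k>6R\Gamma$, then
$$u_i^{k+1}\le4\rho d_iR-\alpha_i^k<-4R\Gamma-2\rho d_i .$$
By (\ref{eq:slope}) this forces $q_i^{k+1}=-R$, so $\alpha_i$ does not increase. The case $\alpha_i^k<-6R\Gamma$ is symmetric, and one iteration changes $\alpha_i$ by at most $R\Gamma$. Hence $|\alpha_i^k|\le7R\Gamma$ in all stages. It follows that $V^k\le\bar V$ whenever $|t|\le R$ and $\|u^*\|_\infty\le5NR\Gamma$. Put $K=2\lfloor\bar V\rfloor+2$.

{\it Every stage $j\ge2K$ ends at rest:} Let $t_0$ be the integer with $S(t_0-1)\le0<S(t_0)$. Since $S(t_0)-S(t_0-1)\ge10\rho E$, either $S(t_0-1)\le-4\rho E$ or $S(t_0)\ge4\rho E$. Let $\omega=1$ in the first case and $\omega=-1$ otherwise.

For the slopes $\sigma_i+\omega\rho d_i$ and $t=t_0$, the intervals (\ref{eq:inner}) are nonempty. Their left endpoints have nonpositive sum, and their right endpoints have nonnegative sum. They therefore contain a zero-sum vector $u^*$ with $\|u^*\|_\infty\le5NR\Gamma$. (If $t_0=\pm R$, take the finite endpoint for all agents but one.)

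Consider the first $K$ iterations of the half-stage whose target sign is $\omega$. If every agent changes its message during these iterations, then all agents hold the sign $\omega$ during the next $K$. Lemmas~\ref{lem:energy} and~\ref{lem:sign} then give rest.

Otherwise, some agent $i_0$ holds a constant value $t$ during these $K$ iterations. For $i\ne i_0$, let $u_i^*$ be a finite endpoint of the nonempty interval
$$[\sigma_i(t-1)+2\rho d_i,\ \sigma_i(t)-2\rho d_i].$$
This choice satisfies (\ref{eq:inner}) for either sign $\omega_i$. Put $u_{i_0}^*=-\sum_{i\ne i_0}u_i^*$. Condition (\ref{eq:sign}) holds at $i_0$ because $q_{i_0}^k=t$, and at the other agents by Lemma~\ref{lem:sign}. Lemma~\ref{lem:energy} again gives rest.

{\it Convergence and number of iterations:} Every stage $j>2K$ thus starts with a common anchor $z$ and ends at rest at a common vector $t$. At rest, $u=-\alpha$ has zero sum. Summing (\ref{eq:slope}) gives, in each coordinate,
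\begin{equation}\label{eq:rest}
S_l(t_l-1)\le4\rho E,\qquad S_l(t_l)\ge-4\rho E .
\end{equation}
Let $H$ be $\sum_ih_i$ plus the indicator function of $\mathcal X$, and let $c=\sum_ic_i=M_G+10\rho E$. The $S_l$ are the coordinate increments of the separable convex function
$$\hat F(x)=G(z)+\nabla G(z)^T(x-z)+\tfrac c2\|x-z\|_2^2+H(x).$$
By (\ref{eq:rest}), monotonicity of the increments, and integrality,
$$\hat F(t)-\hat F(z)\le4\rho E\|t-z\|_1\le4\rho E\|t-z\|_2^2 .$$
Smoothness gives $F(t)\le\hat F(t)-5\rho E\|t-z\|_2^2$, and $\hat F(z)=F(z)$. Therefore
$$F(t)\le F(z)-\rho E\|t-z\|_2^2 .$$
On the lattice points of $\mathcal X$, the function $F$ varies by at most $4NMR\Gamma$. Since $N\le2E$, at most $8MR\Gamma/\rho$ of these stages have $t\ne z$. When $t=z$, the next stage has the same slopes, so the network stays at rest forever. The first $J$ stages take $J(J+1)$ iterations, which proves claims 1 and 3.

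{\it Consensus error:} Let $t=z=\tilde x_Q$, and write $H(x)=\sum_lH_l(x_l)$. By (\ref{eq:rest}), there are numbers $\xi_l$ with
$$H_l(t_l)-H_l(t_l-1)\le\xi_l\le H_l(t_l+1)-H_l(t_l),\qquad|\partial_lG(t)+\xi_l|\le\tfrac c2+4\rho E .$$
The closed convex function $y\mapsto H_l(y)-\xi_ly$ is no larger at $t_l$ than at $t_l\pm1$, so it has a minimizer $y_l\in[t_l-1,t_l+1]$. Thus $\xi\in\partial H(y)$ and $\|y-t\|_2\le\sqrt M$. Strong convexity gives
$$m_G\|y-\tilde x^*\|_2\le\|\nabla G(y)+\xi\|_2\le\big(M_G+\tfrac c2+4\rho E\big)\sqrt M .$$
Claim 2 follows from the triangle inequality.
\end{IEEEproof}

\begin{remark}
The error bound depends on the network and the objectives only through the per-agent quantities $M_G/N$ and $m_G/N$ and the average degree $2E/N$. It is independent of the network size in the same sense as (\ref{eq:claimed}). The agents stabilize, but they are not told when they have done so.
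\end{remark}

\section{Examples}\label{sec:ex}
Both examples have two agents, start from zero, and can be checked by hand.

{\it A short cycle:} Take averaging with $r=(2,-1)$ and $\rho=1$, so that $\mu=0$. The QC-ADMM gives $q^1=q^2=(1,0)$, $q^3=(0,1)$ and $q^4=(1,0)$, with $\alpha^2=\alpha^4=(2,-2)$. It therefore cycles with period $2$.

{\it The error for vector problems:} Let $M=2$, $b\ge1$ and $f_\pm(x)=\frac12(x-r_\pm)^TA_\pm(x-r_\pm)$, where
$$A_\pm=\begin{bmatrix}1&\pm b\\\pm b&2b^2\end{bmatrix},\qquad r_\pm=\begin{bmatrix}0\\\pm\frac14\end{bmatrix}.$$
Both moduli are at least $\det A_\pm/\mathrm{tr}A_\pm\ge\frac13$. The first iterates $(A_\pm+2\rho I)^{-1}A_\pm r_\pm$ have norm at most $\frac14$, so the QC-ADMM rests at $0$. However, $\tilde x^*=(b/4,0)$, while (\ref{eq:claimed}) is at most $(\frac12+3\rho)\sqrt2$. Thus (\ref{eq:claimed}) fails for $M=2$ even when the algorithm converges. A valid bound for the QC-ADMM must involve more than the moduli $m_i$, as the bound in Theorem~\ref{thm:three} does.

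\section{Conclusion}\label{sec:con}
For scalar problems, the QC-ADMM changes character exactly where its equilibrium value ceases to be unique. On one side it finds the nearest lattice point in polynomially many iterations. Arbitrarily close on the other side, it can carry out any space-bounded computation. A local tilt removes the cycles at no cost in messages, and together with linearization it gives exact consensus for composite vector objectives.

Two questions remain open:
\begin{enumerate}
\item Can a method with the same messages attain the guarantees of Theorem~\ref{thm:three} in a number of iterations comparable to that of the unquantized ADMM?
\item Does uniqueness of the equilibrium value force the unmodified algorithm to converge without the local condition $2\rho d_i\le m_i$, or for non-separable vector objectives?
\end{enumerate}

\begin{thebibliography}{20}
\bibitem{NOOT} A. Nedi\'c, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Autom. Control}, vol.~54, 2009.
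\bibitem{Frasca} P. Frasca, R. Carli, F. Fagnani, and S. Zampieri, ``Average consensus on networks with quantized communication,'' \emph{Int. J. Robust Nonlinear Control}, vol.~19, 2009.
\bibitem{ElChamie} M. El Chamie, J. Liu, and T. Ba\c{s}ar, ``Design and analysis of distributed averaging with quantized communication,'' \emph{IEEE Trans. Autom. Control}, vol.~61, 2016.
\bibitem{Li} T. Li, M. Fu, L. Xie, and J.-F. Zhang, ``Distributed consensus with limited communication data rate,'' \emph{IEEE Trans. Autom. Control}, vol.~56, 2011.
\bibitem{HOT} J. M. Hendrickx, A. Olshevsky, and J. N. Tsitsiklis, ``Distributed anonymous discrete function computation,'' \emph{IEEE Trans. Autom. Control}, vol.~56, 2011.
\bibitem{Bastianello} N. Bastianello, A. I. Rikos, and K. H. Johansson, ``Asynchronous distributed learning with quantized finite-time coordination,'' arXiv:2408.17156, 2024.
\bibitem{Wu} R. Wu, X. Du, M. Doostmohammadian, K. H. Johansson, and A. I. Rikos, ``Distributed optimization with Nesterov momentum and finite-time quantized averaging over directed networks: Extended version,'' arXiv:2604.16906, 2026.
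\bibitem{ZHC} S. Zhu, M. Hong, and B. Chen, ``Quantized consensus ADMM for multi-agent distributed optimization,'' arXiv:1510.08736, 2015; also in \emph{Proc. IEEE ICASSP}, 2016.
\bibitem{ZC1} S. Zhu and B. Chen, ``Quantized consensus by the ADMM: Probabilistic versus deterministic quantizers,'' \emph{IEEE Trans. Signal Process.}, vol.~64, 2016; corrections, doi:10.1109/TSP.2016.2641305; corrected version, arXiv:1502.01053.
\bibitem{ZC2} S. Zhu and B. Chen, ``Distributed average consensus with bounded quantizer and unbounded input,'' arXiv:1602.04193, 2016.
\bibitem{ZC3} S. Zhu and B. Chen, ``Distributed detection in ad hoc networks through quantized consensus,'' arXiv:1612.01904, 2016.
\bibitem{Boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, ``Distributed optimization and statistical learning via the alternating direction method of multipliers,'' \emph{Found. Trends Mach. Learn.}, vol.~3, 2011.
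\bibitem{Shi} W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, ``On the linear convergence of the ADMM in decentralized consensus optimization,'' \emph{IEEE Trans. Signal Process.}, vol.~62, 2014.
\bibitem{Baier} C. Baier \emph{et al.}, ``Reachability in dynamical systems with rounding,'' arXiv:2009.13353, 2020.
\bibitem{Goles} E. Goles and M. Margenstern, ``Universality of the chip-firing game,'' \emph{Theoret. Comput. Sci.}, vol.~172, 1997.
\bibitem{Race} A. Madhavan, T. Sherwood, and D. Strukov, ``Race logic: A hardware acceleration for dynamic programming algorithms,'' in \emph{Proc. ISCA}, 2014.
\bibitem{Tardos} G. Tardos, ``Polynomial bound for a chip firing game on graphs,'' \emph{SIAM J. Discrete Math.}, vol.~1, 1988.
\bibitem{HLW} S. Hoory, N. Linial, and A. Wigderson, ``Expander graphs and their applications,'' \emph{Bull. Amer. Math. Soc.}, vol.~43, 2006.
\bibitem{GJ} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.
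\bibitem{Chang} T.-H. Chang, M. Hong, and X. Wang, ``Multi-agent distributed optimization via inexact consensus ADMM,'' \emph{IEEE Trans. Signal Process.}, vol.~63, 2015.
\end{thebibliography}
\end{document}
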